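\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\renewcommand{\Pr}[1]{\operatorname{\mathbf{Pr}}\left[#1\right]}
\newcommand{\Ex}[1]{\operatorname{\mathbf{E}}\left[#1\right]}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{\mathbf{Var}}

\title{Asymptotically Optimal Stateless Coded Load Balancing\\ in Cache Networks of Arbitrary Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of $n$ caching servers that receives $n$ random requests. Each file is split into $\ell$ chunks, and requests are routed statelessly, that is, with no knowledge of the loads or of other requests. Jafari Siavoshani, Parvaresh, Pourmiri and Shariatpanahi obtained maximum load $O(1)$ from $\ell=\Omega(\log n)$ coded chunks on grids and other locally symmetric graphs.

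We find the optimal maximum load on every connected graph and for every popularity profile, assuming that $\ell=n^{o(1)}$, that chunks have at least $\log_2 n$ bits, and that the library fits in the network with three chunks per server to spare. The optimum is $1+(1+o(1))(\lambda-1)$, where $\lambda>1$ solves $\ell(\lambda\ln\lambda-\lambda+1)=\ln n$. In particular, $\omega(\log n)$ chunks give load $1+o(1)$, and bounded load requires $\Omega(\log n)$ chunks. The expected communication cost of our scheme is at most a constant times the sum of two terms: the mean distance to the $\ell$-th nearest server, and the least cost of any scheme whose caches are three chunks smaller, with arbitrary coding and no load constraint. On grids with constant-size caches, $n^{\delta}$ files ($0<\delta<1$), $\ell=\Theta(\log n)$ and Zipf parameter $1<\gamma<2$, this lowers the earlier cost by a polynomial factor.
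\end{abstract}

\centerline{\textbf{Keywords}}
Cache Networks, Load Balancing, MDS Codes, Stateless Routing, Data Placement, Communication Cost.

\section{Introduction}

This section describes the problem and our results, compares them with earlier work, and ends with an outline.

\subsection{Motivation and Paper Contributions}

A content delivery network must decide which caches answer each request. Nearby caches keep the \emph{communication cost} low, but always preferring them can make the \emph{maximum load} large. Querying the loads helps, at the price of extra signalling for every request.

Jafari Siavoshani, Parvaresh, Pourmiri and Shariatpanahi \cite{JPPS} showed that coding can replace such queries. In their model, $n$ servers each cache the equivalent of $M$ files from a library of $K$, and $n$ requests arrive at random servers. Files are cut into $\ell$ chunks, coded chunks are cached in proportion to popularity, and a request collects one chunk from each of $\ell$ nearby servers. Their main result \cite[Theorems 1 and 3]{JPPS} is that $\ell=\Omega(\log n)$ gives maximum load $O(1)$ on grids and on \emph{locally symmetric} graphs, in which balls of equal radius have comparable sizes. The delivery is \emph{stateless}: each request is routed independently of all others.

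That result does not say how close the load can come to its average value $1$, whether $\log n$ chunks are needed, or what happens without symmetry. The last question is not a formality. On a star with a single file, for example, using the $\ell\ge2$ nearest servers puts load $n/\ell$ on the hub.

We answer all three questions for stateless delivery. Our upper bounds assume $K\le n(M-3/\ell)$ and chunks of at least $\log_2 n$ bits. Note that no scheme exists unless $K\le nM$.

\begin{itemize}
\item \emph{Exact balance on every graph} (Theorem~\ref{thm:main}). For every connected graph, every popularity profile and every $\ell\le n$, we construct a stateless scheme in which the number of chunks sent by each server has distribution exactly $\Bin(n,\ell/n)$. Its expected cost is $O(C^*(M-3/\ell)+\bar r_\ell)$. Here $C^*(\cdot)$ is the least cost of any scheme with the given cache size, regardless of load, and $\bar r_\ell$ is the mean distance to the $\ell$-th nearest server.

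\item \emph{A matching converse} (Theorem~\ref{thm:converse} and Corollary~\ref{cor:sharp}). For $\ell=n^{o(1)}$, no stateless scheme with $\ell$ chunks has an asymptotically smaller maximum load, even in the leading constant of the excess over $1$. The number of chunks needed for a fixed load $\lambda_0>1$ is
\[
(1+o(1))\,\frac{\ln n}{\lambda_0\ln\lambda_0-\lambda_0+1}.
\]

\item \emph{The optimal cost on grids} (Theorem~\ref{thm:grid}). For integer $M$, $K\le nM/4$ and popularities $p_k$, the least expected cost of a stateless scheme with bounded load is $\Theta\big((\sum_k p_k^{2/3})^{3/2}/\sqrt M+\sqrt{\log n}\big)$.
\end{itemize}

The main difficulty is to equalize the expected loads \emph{exactly}, with almost no spare memory and only a constant-factor loss in distance. We do this by making the popular files available in every group of servers. Requests for the other files create an uneven traffic between groups, and we cancel it by sending an equal amount of popular traffic in the opposite direction.

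\subsection{Related Works}

The model comes from \cite{JPS}, where uncoded schemes on the grid reach load $\Theta(\log n)$ with the nearest replica and $\Theta(\log\log n)$ with two load queries, in suitable regimes. The closest work to ours is \cite{JPPS}. Akta\c{s} et al.\ \cite{ABSW} study balance in redundant storage when the demands are known before routing, and Park \cite{Park} analyzes the allocation of several chunks using load queries. Neither model has distances. The value $\lambda$ above is familiar from the fullest bin when $n\ell$ balls are thrown into $n$ bins \cite{RS}. We show that it can be attained under the constraints of storage and proximity, and that nonuniform or correlated choices of servers cannot beat it.

Minimizing the cost alone, with whole files, is the metric data placement problem. It has constant-factor approximations, for which see Baev, Rajaraman and Swamy \cite{BRS} and Etesami \cite{Etesami}. With load capacities, the algorithms of \cite{MMP} and \cite{GM} exceed the storage and load limits by logarithmic and constant factors, respectively. These works allow arbitrary deterministic demands. We treat random demands with a common profile, and we need exact balance and an additive storage loss. Retrieval latency with coding across files, but without loads, is studied in \cite{AKC,PC}. Replication in proportion to $p_k^{2/3}$ on grids, and the resulting Zipf exponents for uncoded files, are due to Gitzenis, Paschos and Tassiulas \cite{GPT}.

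Our proofs use several known ideas. The greedy choice of centers is the usual clustering step of facility location \cite{STA,BRS}. Selecting well-stocked balls greedily at geometric scales also appears in \cite{Etesami}, there for one file at a time. Rounding along the forest of a basic solution goes back to \cite{LST}. Lemma~\ref{lem:pack} is a version of the principle that one extra compartment per disk permits a perfect placement \cite{ST} (see also \cite{GKKTZ}), with the added requirement that the chunks of a request come from distinct servers. Those servers are drawn by systematic sampling \cite{Madow}.

\subsection{Paper Structure}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:general} constructs the scheme, and Section~\ref{sec:converse} proves the converse. Section~\ref{sec:grid} applies both to grids, and Section~\ref{sec:end} discusses computation and limitations.

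\section{System Model}\label{sec:model}

\subsection{Notation}

Let $G=(V,E)$ be a connected graph on $n$ vertices, with shortest-path distance $d$ and balls $B_r(u)=\{v:d(u,v)\le r\}$. For $1\le\ell\le n$ put
\[
r_\ell(u)\triangleq\min\{r:|B_r(u)|\ge\ell\},\qquad \bar r_\ell\triangleq\frac1n\sum_{u}r_\ell(u).
\]
We write $a^+=\max(a,0)$, and we use $H$ and $I$ for entropy and mutual information. The function $h(y)\triangleq y\ln y-y+1$ is convex and increasing on $[1,\infty)$, with $h(1)=0$. An event holds w.h.p.\ if it fails with probability $n^{-\Omega(1)}$.

\subsection{Problem Setting}

The library consists of independent uniform files $W_1,\dots,W_K$ of $F$ bits, with popularities $p_1\ge\dots\ge p_K>0$. In the placement phase, server $v$ stores a function $Z_v$ of the library with $H(Z_v)\le MF$. We regard the placement as fixed. If it is drawn at random, our lower bounds apply to each outcome.

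In the delivery phase, $n$ independent requests arrive. Request $i$ has a uniform origin $u_i$ and, independently, asks for $W_k$ with probability $p_k$. Each server $v$ sends a possibly empty message $Y_{v,i}$, which is a function of $Z_v$, and these messages must determine the requested file. Data that the origin reads from its own cache is a message over distance zero and counts towards its load, as in the algorithms of \cite{JPPS}. A \emph{scheme} is a placement together with a rule for choosing the messages.

\begin{definition}[Performance Metrics \cite{JPPS}]
The communication cost and the maximum load are
\[
C\triangleq\frac1{nF}\sum_{i=1}^n\sum_{v}d(u_i,v)H(Y_{v,i}),\qquad
L\triangleq\frac1F\max_v\sum_{i=1}^nH(Y_{v,i}).
\]
Entropies are taken over the file contents, with the requests and the random choices of the scheme fixed.
\end{definition}

\begin{definition}[Stateless and $\ell$-Chunk Schemes]
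A scheme is \emph{stateless} if the functions that produce the messages for a request are chosen using only its origin, its file index and fresh randomness. It is an \emph{$\ell$-chunk} scheme if every $H(Y_{v,i})$ is a multiple of $F/\ell$.
\end{definition}

The delivery algorithms of \cite{JPPS} have both properties, and so does the nearest replica strategy, with $\ell=1$.

\begin{definition}[Unconstrained Optimum]
For $K\le nM$, let $C^*(M)$ be the infimum of $\Ex{C}$ over all file sizes and all schemes with cache size $M$. These schemes may code across files, need not be stateless, and may have any load.
\end{definition}

\section{Coded Load Balancing in General Networks}\label{sec:general}

Suppose that $F/\ell$ is an integer and $q\triangleq2^{F/\ell}\ge n$. View $W_k$ as $\ell$ chunks $W_k^{(1)},\dots,W_k^{(\ell)}\in\mathbb F_q$, and give the servers distinct labels $\alpha_v\in\mathbb F_q$. The coded chunk of $W_k$ for server $v$ is the Reed--Solomon symbol
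\[
\mathcal L_v(W_k)\triangleq\sum_{j=1}^{\ell}\alpha_v^{\,j-1}W_k^{(j)}.
\]
The coded chunks of any $\ell$ distinct servers determine $W_k$.

Our scheme is specified by a partition of $V$ into \emph{groups}, by numbers $z_{vk}\in[0,1]$, and by a distribution $\sigma_{u,k}$ on the groups for each origin $u$ and file $k$. Every group $\Gamma$ in the support of $\sigma_{u,k}$ must satisfy $\sum_{v\in\Gamma}z_{vk}=\ell$. Algorithms~\ref{alg:place} and~\ref{alg:deliver} give the two phases.

\begin{algorithm}[H]
\caption{Placement at server $v$}\label{alg:place}
\begin{algorithmic}[1]
\For{each $k$ with $z_{vk}>0$}
\State Store $\mathcal L_v(W_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Delivery of $W_k$ to origin $u$}\label{alg:deliver}
\begin{algorithmic}[1]
\State Draw a group $\Gamma$ from $\sigma_{u,k}$, and independently draw $\theta$ uniformly from $[0,1)$
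\State Cut $[0,\ell)$ into consecutive half-open intervals of lengths $z_{vk}$, $v\in\Gamma$
\For{each $v$ whose interval contains one of $\theta,\theta+1,\dots,\theta+\ell-1$}
\State Send $\mathcal L_v(W_k)$ from $v$ to $u$ along a shortest path
\EndFor
\end{algorithmic}
\end{algorithm}

No interval is longer than $1$. Hence exactly $\ell$ distinct servers respond, and decoding always succeeds. Given $\Gamma$, a server $v\in\Gamma$ responds with probability $z_{vk}$.

\begin{thm}[Exact Balance at Low Cost]\label{thm:main}
Let $G$ be any connected graph, and let the popularity profile be arbitrary. Suppose that $1\le\ell\le n$, that $M\ell$ is an integer, that $F/\ell\ge\log_2n$ is an integer, and that $K\le nM_0$, where $M_0\triangleq M-3/\ell$. Then the parameters of Algorithms~\ref{alg:place} and~\ref{alg:deliver} can be chosen to give a stateless $\ell$-chunk scheme with cache size $M$ such that
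\begin{enumerate}
\item[(i)] the number of chunks sent by each server has distribution $\Bin(n,\ell/n)$, and
\item[(ii)] $\Ex{C}\le c\,\big(C^*(M_0)+\bar r_\ell\big)$ for an absolute constant $c$. One may take $c=16000$.
\end{enumerate}
\end{thm}

\begin{proof}
The proof uses Lemmas~\ref{lem:blocks}--\ref{lem:pack}, which follow it. Put $\tau(t)\triangleq\sum_{k>t}p_k$, let $t_*$ be the least integer with $\tau(t_*)\le1/16$, and let $\eta\triangleq\tau(t_*)$. Call the files $k\le t_*$ \emph{hot} and the others \emph{cold}. Fix any \emph{reference scheme} with cache size $M_0$, and let $C_0$ be its expected cost.

\textbf{Blocks.} Lemma~\ref{lem:blocks} gives a set $X$ of centers and a partition of $V$ into blocks $V_x$, $x\in X$, of sizes $s_x\ge\ell$. It assigns to each center a set $S_x$ of at most $M_0s_x+2$ files, including all hot files. Let $x(u)$ be the center of the block of $u$, and let $\pi(x,k)$ be a center nearest to $x$ among those assigned file $k$. Define the cold traffic by
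\[
Q(x,y)\triangleq s_x\sum_{k>t_*:\ \pi(x,k)=y}p_k,\qquad D_y\triangleq\sum_xQ(x,y).
\]
Row $x$ of $Q$ sums to $\eta s_x$. The same lemma gives
\begin{equation}\label{eq:dT}
\Delta\triangleq\sum_ud(u,x(u))\le n(2\bar r_\ell+64C_0),\qquad
T\triangleq\sum_{x,y}Q(x,y)d(x,y)\le n(5\bar r_\ell+240C_0).
\end{equation}

\textbf{Groups.} A block may attract far more cold traffic than its size. To repair this, take the map $\phi:X\to X$ of Lemma~\ref{lem:merge}. For $g\in\phi(X)$, let the group $\Gamma_g$ be the union of the blocks $V_x$ with $\phi(x)=g$, and let $\hat S_g$ be the union of their file sets. Obtain $\hat s_g$, $\hat D_g$ and $\hat Q(g,g')$ by summing $s$, $D$ and $Q$ over the fibers of $\phi$. Lemma~\ref{lem:merge} states that
\begin{equation}\label{eq:merge}
\hat D_g\le\tfrac34\hat s_g,\qquad \sum_x(s_x+D_x)\,d(x,\phi(x))\le30T.
\end{equation}
A group contains at most $\hat s_g/\ell$ blocks, so
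\begin{equation}\label{eq:space}
\ell|\hat S_g|\le(M_0\ell+2)\hat s_g=(M\ell-1)\hat s_g.
\end{equation}

\textbf{Routing between groups.} Send a request for a cold file $k$ at $u$ to the group indexed by $\phi(\pi(x(u),k))$. For hot files, define
\[
P(g,g')\triangleq\hat Q(g',g)+\mathbf 1\{g=g'\}\big((1-\eta)\hat s_g-\hat D_g\big).
\]
By \eqref{eq:merge}, this matrix is nonnegative. Row $g$ sums to $(1-\eta)\hat s_g$, and column $g'$ sums to $\hat s_{g'}-\hat D_{g'}$. Send a hot request that originates in $\Gamma_g$ to $\Gamma_{g'}$ with probability $P(g,g')/((1-\eta)\hat s_g)$. This is allowed because every group has all hot files, and it completes the definition of $\sigma$. In expectation, $\Gamma_g$ now receives $\hat D_g$ cold requests and $\hat s_g-\hat D_g$ hot requests, which is exactly one request per server.

\textbf{Placement within a group.} Fix $g$. For $k\in\hat S_g$, let $\omega_k$ be the expected number of requests for $W_k$ sent to $\Gamma_g$, so that $\sum_k\omega_k=\hat s_g$. Since $\hat s_g\ge\ell$ and \eqref{eq:space} holds, Lemma~\ref{lem:pack} applies with $s=\hat s_g$, $m=M\ell-1$ and all $a_k=\ell$. It gives $z_{vk}\in[0,1]$ with
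\[
\sum_{v\in\Gamma_g}z_{vk}=\ell\quad(k\in\hat S_g),\qquad \sum_{k\in\hat S_g}\omega_kz_{vk}=\ell\quad(v\in\Gamma_g),
\]
and with at most $M\ell$ nonzero entries for each $v$. Set $z_{vk}=0$ for $k\notin\hat S_g$. The cache constraint holds, and a given request uses $v$ with probability $\sum_k(\omega_k/n)z_{vk}=\ell/n$. Requests are independent, so (i) follows.

\textbf{Communication cost.} A chunk sent from $v\in\Gamma_{g'}$ to $u\in\Gamma_g$ travels at most $d(u,g)+d(g,g')+d(g',v)$. In expectation, each server originates one request and sends the equivalent of one file. For $g\ne g'$, the expected number of requests sent from $\Gamma_g$ to $\Gamma_{g'}$ is $\hat Q(g,g')+\hat Q(g',g)$. By \eqref{eq:dT} and \eqref{eq:merge},
\begin{align*}
n\Ex{C}&\le2\sum_ud\big(u,\phi(x(u))\big)+2\sum_{x,y}Q(x,y)\,d(\phi(x),\phi(y))\\
&\le2\Delta+2T+2\sum_x\big((1+\eta)s_x+D_x\big)d(x,\phi(x))\\
&\le2\Delta+66T\\
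&\le n\,(334\,\bar r_\ell+15968\,C_0).
\end{align*}
Finally, let $C_0$ tend to $C^*(M_0)$. With ties broken in a fixed way, our scheme depends on the reference scheme only through the centers, the blocks and the sets $S_x$. There are finitely many possibilities for these, so one of them satisfies (ii).
\end{proof}

\begin{lemma}[Blocks and File Sets]\label{lem:blocks}
Given a scheme with cache size $M_0$ and expected cost $C_0$, there are a set $X\subseteq V$, a partition $(V_x)_{x\in X}$ of $V$ with $s_x=|V_x|\ge\ell$, and file sets $S_x$ that cover the library, with the following properties. Each $S_x$ contains the hot files, $|S_x|\le M_0s_x+2$, and
\[
\sum_ud(u,x(u))\le n(2\bar r_\ell+64C_0),\qquad
\sum_xs_x\sum_kp_k\,d(x,\pi(x,k))\le n(5\bar r_\ell+240C_0).
\]
\end{lemma}

\begin{proof}
Measure entropy in units of one file. For $U\subseteq V$, let $Z_U$ be the contents of $U$ in the given scheme, and define
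\[
\mu(U)\triangleq\sum_kp_kH(W_k\mid Z_U),\qquad \beta_u\triangleq\sum_{r=0}^{\infty}\mu(B_r(u)).
\]
The function $\mu$ is nonincreasing under inclusion, and $\mu(V)=0$. When $u$ requests $W_k$, the messages from outside $B_r(u)$ have total entropy at least $H(W_k\mid Z_{B_r(u)})$. Summing over $r$ and averaging over requests gives
\begin{equation}\label{eq:beta}
\sum_u\beta_u\le nC_0.
\end{equation}

\textbf{The blocks.} Let $\rho(u)$ be the least $r$ with $|B_r(u)|\ge\ell$ and $\mu(B_r(u))\le1/32$. Then $\rho(u)\le r_\ell(u)+32\beta_u$. Scan the servers in nondecreasing order of $\rho$, and put $u$ in $X$ unless an earlier center lies within distance $2\rho(u)$. Assign each server $u$ to a nearest center $x(u)$. Then $\delta_u\triangleq d(u,x(u))\le2\rho(u)$, which with \eqref{eq:beta} proves the first bound.

Distinct centers $x,y$ satisfy $d(x,y)>2\max(\rho(x),\rho(y))$, so $B_{\rho(x)}(x)\subseteq V_x$. Thus $s_x\ge\ell$ and $\mu(V_x)\le1/32$. For nonempty $A\subseteq X$, let $s(A)$, $Z^A$ and $\nu(A)$ denote the size, the contents and the value of $\mu$ of the set $\bigcup_{x\in A}V_x$. Let $N_R(x)\triangleq X\cap B_R(x)$. If $v\in B_r(u)$, then $\delta_v\le r+\delta_u$, and so $d(x(u),x(v))\le2r+2\delta_u$. Hence $\nu(N_R(x(u)))\le\mu(B_r(u))$ for $R\ge2r+2\delta_u$. Using $\nu\le1/32$ for $R<2\delta_u$, we get
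\begin{equation}\label{eq:nu}
\sum_{R=0}^\infty\nu\big(N_R(x(u))\big)\le\frac{\delta_u}{16}+2\beta_u.
\end{equation}

\textbf{An entropy bound.} Let $t(A)$ be the least integer $t\ge0$ with $\tau(t)\le2\nu(A)$. It is nondecreasing under inclusion, $t(A)\ge t_*$, and $t(X)=K$. We claim that
\begin{equation}\label{eq:overlap}
\nu(A')\le\nu(A)\quad\Longrightarrow\quad t(A)\le I(Z^A;Z^{A'})+1.
\end{equation}
Let $e_k=(1-H(W_k\mid Z^A)-H(W_k\mid Z^{A'}))^+\in[0,1]$, and let $W$ be the tuple of files with $e_k>0$. Then
\[
I(Z^A;Z^{A'})\ge I(Z^A;W)-I(Z^A;W\mid Z^{A'})\ge H(W)-H(W\mid Z^A)-H(W\mid Z^{A'})\ge\sum_ke_k.
\]
For $t=\lceil\sum_ke_k\rceil$, the ordering of the popularities gives $1-\tau(t)\ge\sum_kp_ke_k\ge1-2\nu(A)$. Hence $t(A)\le t$, which proves \eqref{eq:overlap}.

\textbf{A hierarchy.} Let $R_j=4^{j-1}$ for $j\ge1$. We build nested partitions $\Pi_0,\Pi_1,\dots$ of $X$ such that the cells of $\Pi_{j-1}$ have diameter at most $R_j$. Let $\Pi_0$ consist of singletons. To form $\Pi_j$, scan the centers in nondecreasing order of $\nu(N_{R_j}(x))$, and make $x$ a leader unless an earlier leader of this scan lies within distance $3R_j$. For each leader $y$, fuse all cells of $\Pi_{j-1}$ that meet $N_{R_j}(y)$. Keep the other cells unchanged.

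No cell is claimed twice, since leaders are more than $3R_j$ apart. The fused cell contains $N_{R_j}(y)$ and lies in $N_{2R_j}(y)$, so its diameter is at most $R_{j+1}$. Every center is within $3R_j$ of a leader scanned no later than itself. Therefore each $x\in X$ has a cell $A\in\Pi_j$ with
\begin{equation}\label{eq:witness}
A\subseteq N_{5R_j}(x),\qquad \nu(A)\le\nu(N_{R_j}(x)).
\end{equation}
Once $R_j$ is at least the diameter of $G$, we have $\Pi_j=\{X\}$.

\textbf{The file sets.} Give center $x$ exactly $\lceil M_0s_x\rceil+1$ slots, each holding one file. Working upwards, we make each cell $A$ hold the files $1,\dots,t(A)$. A cell of $\Pi_0$ stores these files itself. For a higher cell $A$ with children $A_1,\dots,A_m$, numbered so that $\nu(A_1)$ is smallest, put the files $t(A_1)+1,\dots,t(A)$ in any free slots of $A$.

To see that there is room, let $\chi(A)$ be the number of slots required by $A$ and all its descendants. We show by induction that
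\begin{equation}\label{eq:room}
\chi(A)-t(A)\le M_0s(A)-H(Z^A)+|A|-1.
\end{equation}
For a cell of $\Pi_0$, this follows from the cache constraint. For a higher cell,
\[
\chi(A)-t(A)=\sum_{i=1}^m\big(\chi(A_i)-t(A_i)\big)+\sum_{i=2}^mt(A_i).
\]
By \eqref{eq:overlap} and the chain rule,
\[
\sum_{i=2}^mt(A_i)\le m-1+\sum_{i=2}^mI(Z^{A_i};Z^{A_1})\le m-1+\sum_{i=1}^mH(Z^{A_i})-H(Z^A).
\]
Adding the induction hypotheses gives \eqref{eq:room}. Taking $A'=A$ in \eqref{eq:overlap} gives $t(A)\le H(Z^A)+1$. Thus $\chi(A)\le M_0s(A)+|A|$, which is at most the number of slots in $A$. Let $S_x$ be the set of files placed at $x$. These sets have the required sizes, contain the hot files and cover the library.

Fix $x$, and let $\xi=d(x,\pi(x,k))$ for a file $k$ drawn from the popularity profile. Then $\Pr{\xi>0}\le2\nu(N_0(x))$, and \eqref{eq:witness} gives $\Pr{\xi>5R_j}\le2\nu(N_{R_j}(x))$. Since $5R_{j+1}-5R_j=15R_j$,
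\[
\Ex{\xi}\le10\,\nu(N_0(x))+30\sum_{j\ge1}R_j\,\nu(N_{R_j}(x))\le40\sum_{R=0}^\infty\nu(N_R(x)).
\]
The last step holds because $(R_j/4,R_j]$ contains at least $3R_j/4$ integers. Now put $x=x(u)$ and sum over $u$. By \eqref{eq:nu}, the total is at most $\frac52\sum_u\delta_u+80\sum_u\beta_u\le n(5\bar r_\ell+240C_0)$.
\end{proof}

\begin{lemma}[Merging]\label{lem:merge}
Let $(X,d)$ be a finite metric space with weights $s_x>0$. Let $Q$ be a nonnegative matrix with row sums $\eta s_x$, where $\eta\le1/16$, and column sums $D_x$. Put $T=\sum_{x,y}Q(x,y)d(x,y)$. There is a map $\phi:X\to X$ such that every fiber $A$ satisfies $\sum_{x\in A}D_x\le\frac34\sum_{x\in A}s_x$, and
\[
\sum_x(s_x+D_x)\,d(x,\phi(x))\le30T.
\]
\end{lemma}

\begin{proof}
Call $x$ a \emph{donor} if $D_x<\eta s_x$ and a \emph{receiver} if $D_x>\eta s_x$. Decompose the flow $Q$ into paths and cycles, discard the cycles and shortcut the paths. This gives a transportation plan of cost at most $T$ in which each donor $w$ ships $\eta s_w-D_w$ and each receiver $y$ gets $D_y-\eta s_y$. Let $f$ be a basic optimal solution of this transportation problem. Its support is a forest, and we root each tree arbitrarily. With $T_y\triangleq\sum_wf(w,y)d(w,y)$, we have $\sum_yT_y\le T$.

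Call $s_x+D_x$ the \emph{mass} of $x$, and call $y$ \emph{heavy} if $D_y>s_y/2$. A heavy point $y$ has mass less than $3D_y$ and receives more than $7D_y/8$. We move points in two rounds, charging mass times distance for each move, and let $\phi(x)$ be the final position of $x$.

\textbf{First round.} Move a heavy point $y$ to its parent $w$ whenever $f(w,y)\ge D_y/3$. The charge is at most $9T_y$. For a donor $w$, let $U_w$ consist of $w$ and the points moved to it. Since $w$ ships at most $s_w/16$, the moved points have total $D$-value at most $3s_w/16$ and total weight at most $3s_w/8$. Hence $U_w$ has $D$-value at most $s_w/4$ and mass at most $2s_w$.

\textbf{Second round.} Let $y$ be a heavy point that has not moved. It receives more than $D_y/2$ from its children, so their total weight exceeds $8D_y$. List them as $w_1,w_2,\dots$ by nondecreasing distance from $y$. Let $m$ be least with $\sum_{i\le m}s_{w_i}\ge2D_y$, and put $R=d(w_m,y)$. The first $m-1$ children supply less than $D_y/8$. The remaining ones therefore supply at least $3D_y/8$, and so $T_y\ge3D_yR/8$.

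Move $y$ and $U_{w_1},\dots,U_{w_{m-1}}$ to $w_m$. The charge is at most
\[
3D_yR+4D_y\cdot2R=11D_yR\le30T_y.
\]
The resulting fiber has $D$-value at most $D_y+\frac14\sum_{i\le m}s_{w_i}\le\frac34\sum_{i\le m}s_{w_i}$. A donor has at most one parent, so the fibers formed in this round are disjoint.

Every other nonempty fiber is a set $U_w$ or a single point that is not heavy, and thus also satisfies the claim. Each heavy point $y$ accounts for one charge of at most $30T_y$. The triangle inequality completes the proof.
\end{proof}

\begin{lemma}[Exact Packing]\label{lem:pack}
Let $s,m$ be positive integers. Let $\omega_k\ge0$ and $0\le a_k\le s$ be finitely many reals with $\sum_k\lceil a_k\rceil\le sm$. There is a matrix $(z_{vk})$ with $s$ rows, entries in $[0,1]$ and at most $m+1$ nonzero entries per row, such that
\[
\sum_vz_{vk}=a_k\ \text{ for all }k,\qquad \sum_k\omega_kz_{vk}=\frac1s\sum_k\omega_ka_k\ \text{ for all }v.
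\]
\end{lemma}

\begin{proof}
We use induction on $s$. For $s=1$, take the row $(a_k)$. For $s>1$, drop the indices with $a_k=0$, and add dummy indices with $a_k=1$ and $\omega_k=0$ until $\sum_k\lceil a_k\rceil=sm$. The dummy columns are deleted at the end.

Put $f_k=a_k-\lceil a_k\rceil+1\in(0,1]$, and call $k$ \emph{tight} if $\lceil a_k\rceil=s$. Call a vector $z$ \emph{admissible} if
\begin{itemize}
\item $0\le z_k\le\min(1,a_k)$ for all $k$, and at most $m+1$ entries are nonzero;
\item $z_k\ge f_k$ for at least $m$ indices, including all tight ones.
\end{itemize}
Since $z_k\ge f_k$ implies $\lceil a_k-z_k\rceil\le\lceil a_k\rceil-1$, the vector $a-z$ satisfies the hypotheses for $s-1$ whenever $z$ is admissible. It therefore suffices to find an admissible $z$ whose weight $\sum_k\omega_kz_k$ equals $\bar\omega\triangleq\frac1s\sum_k\omega_ka_k$.

Cut $a_k$ into one piece of size $f_k$ and $\lceil a_k\rceil-1$ pieces of size $1$. List all $sm$ pieces index by index, and deal them cyclically into $s$ vectors. Each vector gets $m$ pieces with distinct indices, including a piece of every tight index, so it is admissible. The weights of these vectors average to $\bar\omega$. Choose one, $b$, of weight at most $\bar\omega$ and one, $b'$, of weight at least $\bar\omega$.

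We deform $b$ continuously into $b'$. First move each coordinate in the common support from $b_k$ to $b'_k$. Then pair the indices used only by $b'$ with those used only by $b$. For each pair in turn, raise the first coordinate from $0$ to its value in $b'$, and afterwards lower the second to $0$. Tight indices lie in the common support, so every vector on this path is admissible. By continuity, one of them has weight $\bar\omega$.
\end{proof}

\begin{remark}
Some spare memory is unavoidable when caches hold coded chunks of individual files. If $K=nM$, only $\ell$ chunks of $W_1$ can be stored, and some server has expected load at least $np_1/\ell$. A term like $\bar r_\ell$ is also unavoidable when a request takes one chunk from each of $\ell$ servers, since the expected cost is then at least $\frac12\bar r_{\lceil\ell/2\rceil}$. In every connected graph, $\bar r_\ell\le\ell-1$.
\end{remark}

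\section{Limits of Stateless Load Balancing}\label{sec:converse}

By the union bound, the scheme of Theorem~\ref{thm:main} satisfies $\Pr{\ell L>m}\le n\Pr{\Bin(n,\ell/n)>m}$. We now show that every stateless $\ell$-chunk scheme is likely to have $\ell L>m$ once the right-hand side is much larger than $\ell(m+1)$.

\begin{thm}[Converse for the Maximum Load]\label{thm:converse}
Consider any graph, popularity profile and cache size. For $\ell\le n$ and every integer $0\le m<n$, every stateless $\ell$-chunk scheme satisfies
\[
\Pr{\ell L\le m}\le\frac{\ell(m+1)}{n\Pr{\Bin(n,\ell/n)>m}}.
\]
\end{thm}

\begin{proof}
For request $i$, the integers $\ell H(Y_{v,i})/F$ sum to at least $\ell$, because the messages determine a file. Decrease them by a fixed rule until their sum is exactly $\ell$. The scheme is stateless, so the resulting $n$ vectors are i.i.d. Apply Lemma~\ref{lem:second} below with $b=\kappa=\ell$.
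\end{proof}

\begin{lemma}\label{lem:second}
Let $a^1,\dots,a^n$ be i.i.d.\ random vectors in $\mathbb Z_{\ge0}^V$. Suppose that $\sum_va^i_v\le b$ always and that $\Ex{\sum_va^i_v}\ge\kappa$, where $0<\kappa\le n$. Put $S_v=\sum_ia^i_v$. For every integer $0\le m<n$,
\[
\Pr{\max_vS_v\le m}\le\frac{b(m+1)}{n\Pr{\Bin(n,\kappa/n)>m}}.
\]
\end{lemma}

\begin{proof}
Let $\Phi=\sum_v(S_v-m)^+$. We bound its mean and its variance.

Define $g(y)=\Ex{(\Bin(n,y)-m)^+}$ for $0\le y\le1$, and $g(y)=ny-m$ for $y\ge1$. On $(0,1)$ we have $g'(y)=n\Pr{\Bin(n-1,y)\ge m}$. Hence $g$ is nondecreasing and convex on $[0,\infty)$.

Let $y_v=\Ex{a^1_v}$. We claim that $\Ex{(S_v-m)^+}\ge g(y_v)$. For $y_v\ge1$, this follows from $(S_v-m)^+\ge S_v-m$. For $y_v<1$, note that a convex function $\psi$ satisfies $\psi(a)\ge\psi(0)+a(\psi(1)-\psi(0))$ at every integer $a\ge0$. Replacing $a^1_v,\dots,a^n_v$ one at a time by independent Bernoulli variables of mean $y_v$ therefore cannot increase the expectation, which proves the claim. By Jensen's inequality,
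\[
\Ex{\Phi}\ge\sum_vg(y_v)\ge n\,g(\kappa/n)\ge n\Pr{\Bin(n,\kappa/n)>m}.
\]

Let $\Phi_i$ be the value of $\Phi$ with $a^i$ replaced by zero. As $\Phi_i$ does not depend on $a^i$, the Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\Var[\Phi]\le\sum_i\Ex{(\Phi-\Phi_i)^2}$. We have $0\le\Phi-\Phi_i\le\sum_{v:S_v>m}a^i_v\le b$. Also, $S_v\le(m+1)(S_v-m)$ whenever $S_v\ge m+1$. Thus
\[
\sum_i(\Phi-\Phi_i)^2\le b\sum_{v:S_v>m}S_v\le b(m+1)\Phi.
\]
Chebyshev's inequality now gives $\Pr{\Phi=0}\le\Var[\Phi]/\Ex{\Phi}^2\le b(m+1)/\Ex{\Phi}$.
\end{proof}

Together, the two theorems determine the optimal load.

\begin{cor}[Optimal Maximum Load]\label{cor:sharp}
Let $\lambda>1$ solve $\ell\,h(\lambda)=\ln n$, and fix $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:main}, its scheme has $L\le1+(1+\epsilon)(\lambda-1)$ with probability at least $1-n^{-\epsilon}$.
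\item[(b)] If $\ell=n^{o(1)}$, every stateless $\ell$-chunk scheme has $L>1+(1-\epsilon)(\lambda-1)$ with probability at least $1-n^{-\epsilon/2+o(1)}$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) For $y\ge1$, the Chernoff bound states that $\Pr{\Bin(n,\ell/n)\ge\ell y}\le e^{-\ell h(y)}$. At $y=1+(1+\epsilon)(\lambda-1)$, convexity gives $\ell h(y)\ge(1+\epsilon)\ln n$. Take a union bound over the servers.

(b) For $\kappa=n^{o(1)}$ and a positive integer $j=n^{o(1)}$, the inequality $j!\le e\sqrt j\,(j/e)^j$ gives
\begin{equation}\label{eq:poisson}
\Pr{\Bin(n,\kappa/n)=j}=(1+o(1))\frac{e^{-\kappa}\kappa^j}{j!}\ge n^{-o(1)}e^{-\kappa h(j/\kappa)}.
\end{equation}
Let $m=\lfloor\ell+(1-\epsilon)\ell(\lambda-1)\rfloor$. Since $h(y)\ge y$ for $y\ge e^2$, we have $m=O(\ell+\ln n)=n^{o(1)}$. Since $h(y)\le(y-1)^2$, we have $\ell(\lambda-1)\ge\sqrt{\ell\ln n}\to\infty$. Hence $1\le(m+1)/\ell\le1+(1-\epsilon/2)(\lambda-1)$ for large $n$, and convexity gives $\ell h((m+1)/\ell)\le(1-\epsilon/2)\ln n$. Insert \eqref{eq:poisson}, with $\kappa=\ell$ and $j=m+1$, into Theorem~\ref{thm:converse}.
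\end{proof}

Solving for $\lambda$ gives
\[
\lambda\sim\frac{\ln n}{\ell\,\ln\big((\ln n)/\ell\big)}\quad\text{if }\ell=o(\log n),\qquad
\lambda-1\sim\sqrt{\frac{2\ln n}{\ell}}\quad\text{if }\ell=\omega(\log n).
\]
For a fixed target load $\lambda_0>1$, the threshold is $\ell\sim\ln n/h(\lambda_0)$. For example, about $2.59\ln n$ chunks are necessary and sufficient for $L\le2$ w.h.p.

The logarithmic requirement persists when messages may have arbitrary sizes.

\begin{cor}[Arbitrary Message Sizes]\label{cor:any}
Fix $\lambda_0\ge1$, and let $b=\lfloor2\ln n/h(4\lambda_0+4)\rfloor$. For large $n$, every stateless scheme with $\Pr{L\le\lambda_0}\ge1/2$ uses at least $b/2$ servers per request on average, and has $\Ex{C}\ge\frac14\min_ur_{\lceil b/4\rceil}(u)$.
\end{cor}

\begin{proof}
For request $i$, let $y_v=H(Y_{v,i})/\sum_{w}H(Y_{w,i})\le H(Y_{v,i})/F$, and let $a^i_v=\lfloor by_v\rfloor$. Suppose that $\Ex{\sum_va^i_v}\ge b/4$. Apply Lemma~\ref{lem:second} with $\kappa=b/4$ and $m=\lfloor\lambda_0b\rfloor$. Here $\kappa h((m+1)/\kappa)\le\frac12\ln n$, so \eqref{eq:poisson} yields $\Pr{L\le\lambda_0}\le n^{-1/2+o(1)}$, a contradiction.

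Thus $\Ex{\sum_va^i_v}<b/4$. Whenever $y_v\ge1/b$, we have $a^i_v\ge by_v/2$. Hence the shares $y_v<1/b$ have expected sum greater than $1/2$, which proves the first claim. Fewer than $b/4$ servers are closer to $u_i$ than $r_{\lceil b/4\rceil}(u_i)$, and they contribute at most $1/4$ to this sum. This proves the second claim.
\end{proof}

\section{Coded Load Balancing in Grid Networks}\label{sec:grid}

On the $\sqrt n\times\sqrt n$ grid, the cost in Theorem~\ref{thm:main} can be evaluated. We use the elementary bounds $|B_r(u)|\le(2r+1)^2$ and $r_m(u)\le2\sqrt m$ for $m\le n$.

\begin{thm}[Optimal Communication Cost of the Grid]\label{thm:grid}
Let $G$ be the grid, let $M$ be a positive integer, and let $K\le nM/4$. Put $\Lambda\triangleq(\sum_kp_k^{2/3})^{3/2}$. For $\ell=\Theta(\log n)$ and integer $F/\ell\ge\log_2n$, the scheme of Theorem~\ref{thm:main} has $L=O(1)$ w.h.p.\ and
\[
\Ex{C}=O\big(\Lambda/\sqrt M+\sqrt{\log n}\big).
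\]
Conversely, for fixed $\lambda_0\ge1$, every stateless scheme with cache size $M$ and $\Pr{L\le\lambda_0}\ge1/2$ has $\Ex{C}=\Omega(\Lambda/\sqrt M+\sqrt{\log n})$.
\end{thm}

\begin{proof}
\textbf{Upper Bound:} For large $n$ we have $M_0\ge M/2$, so Theorem~\ref{thm:main} applies, and Corollary~\ref{cor:sharp}(a) bounds the load. To bound $C^*(M_0)$, put
\[
m_k=\min\big\{n,\ \lceil4\Lambda^{2/3}/(Mp_k^{2/3})\rceil\big\}.
\]
For a suitable file size, let every server store one symbol of a Reed--Solomon encoding of $W_k$ with length $n$ and dimension $m_k$. This takes cache space $\sum_k1/m_k\le K/n+M/4\le M_0$. A request for $W_k$ reads the $m_k$ nearest servers, so
\[
C^*(M_0)\le2\sum_kp_k\sqrt{m_k}\le2+4\Lambda/\sqrt M.
\]
Since $\bar r_\ell\le2\sqrt\ell$, the bound follows from Theorem~\ref{thm:main}(ii).

\textbf{Lower Bound:} Corollary~\ref{cor:any} gives $\Ex{C}=\Omega(\sqrt{\log n})$. It remains to show that $C^*(M)+1=\Omega(\Lambda/\sqrt M)$. Apply Theorem~\ref{thm:main} with $\ell=1$ and cache size $M+3$. As $\bar r_1=0$, we obtain a placement of whole files with cost at most $c\,C^*(M)$. If it has $N_k$ copies of $W_k$, then $\sum_kN_k\le n(M+3)$.

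At most $n/2$ servers lie within distance $(\sqrt{n/(2N_k)}-1)/2$ of a copy of $W_k$. Moreover, H\"older's inequality gives $\sum_kp_kN_k^{-1/2}\ge\Lambda(\sum_kN_k)^{-1/2}$. Therefore
\[
c\,C^*(M)\ge\frac14\sum_kp_k\left(\sqrt{\frac n{2N_k}}-1\right)\ge\frac{\Lambda}{4\sqrt{2(M+3)}}-\frac14.\qedhere
\]
\end{proof}

Table~\ref{tab:zipf} evaluates Theorem~\ref{thm:grid} for the Zipf profile $p_k\propto k^{-\gamma}$. The order of the cost improves on \cite{JPPS} for $1\le\gamma\le2$, and the improvement is polynomial for $1<\gamma<2$.

\begin{table}[h]
\centering
\caption{Order of $\Ex{C}$ on the grid for $M=\Theta(1)$, $K=n^{\delta}$ with $0<\delta<1$, and $\ell=\Theta(\log n)$.}\label{tab:zipf}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Zipf parameter & \cite[Corollary 1]{JPPS} & Theorem~\ref{thm:grid}\\
\hline
$0\le\gamma<1$ & $\sqrt K$ & $\sqrt K$\\
$\gamma=1$ & $\sqrt{K/\log K}$ & $\sqrt K/\log K$\\
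$1<\gamma<3/2$ & $K^{1-\gamma/2}$ & $K^{3/2-\gamma}$\\
$\gamma=3/2$ & $K^{1/4}$ & $(\log K)^{3/2}$\\
$3/2<\gamma<2$ & $K^{1-\gamma/2}$ & $\sqrt{\log n}$\\
$\gamma=2$ & $\log K$ & $\sqrt{\log n}$\\
$\gamma>2$ & $\sqrt{\log n}$ & $\sqrt{\log n}$\\
\hline
\end{tabular}
\end{table}

\section{Discussions and Concluding Remarks}\label{sec:end}

Under the hypotheses of Theorem~\ref{thm:main} and for $\ell=n^{o(1)}$, the best maximum load of stateless delivery depends asymptotically only on $n$ and $\ell$. The topology and the popularity profile affect only the communication cost.

Our construction starts from a reference scheme, and a suitable one can be computed. Minimize $\frac1n\sum_{u,v,k}p_kd(u,v)y_{uvk}$ subject to
\[
\sum_vy_{uvk}=1,\qquad 0\le y_{uvk}\le x_{vk},\qquad \sum_kx_{vk}\le M_0.
\]
For a suitable file size, MDS codes realize a rational optimum, with $\mu(U)=\sum_kp_k(1-\sum_{v\in U}x_{vk})^+$. If $K\le n(M-6/\ell)$, then Theorem~\ref{thm:main} at cache size $M_0$ supplies a feasible point of value $O(C^*(M-6/\ell)+\bar r_\ell)$. Using the optimum as the reference scheme therefore gives exact balance at a cost of that order. The computation consists of this linear program, one transportation problem and polynomially many further arithmetic operations.

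Three limitations remain. First, our placement is coordinated and uses the whole graph, whereas the servers in \cite{JPPS} fill their caches independently. Second, the converse for the load does not cover strategies that query loads or coordinate several requests. Third, we have not optimized the constant $c$, and finding the true price of exact balance is an open problem.

\end{document}
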